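# Sensor Scheduling in Intrusion Detection Games from Alarms Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sensor scheduling against an intruder whose path is never revealed. In the game of Bhargav, Sundaram and Ghasemi, a defender learns an unknown detection probability and is told the intruder's path after every round, even if no sensor fired. We ask what the alarms alone can achieve. For homogeneous sensors, we attach to each layout a combinatorial index $M\in\{2,3,\dots,\infty\}$ that records how freely sensors can be bypassed. We give an algorithm with regret $O(T^{1-1/M})$ and a matching lower bound for every $M$. In particular, among games with at most $n\ge3$ paths in which some schedule meets every path, the worst rate is exactly $T^{2L/(2L+1)}$, where $L=\lfloor\log_2(n+1)\rfloor$. Next, we show that in every game, all but finitely many detection probabilities have a neighborhood on which $O(\log T)$ regret is achievable. This holds even when the detection probability cannot be identified. Finally, we show that three heterogeneous sensors can force linear regret on every open subset of an open set of parameters.

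**Keywords:** Online Learning, Matrix Games, Sensor Scheduling, Partial Monitoring

## 1 Introduction

A surveillance system can count its detections, but it cannot count its misses. A low alarm rate may mean that the sensors are poor, or that they are good and the intruder is walking around them. These explanations call for different schedules, since a poor sensor may not be worth its operating cost. An intruder can create the ambiguity deliberately: by bypassing each sensor at random, it makes good sensors look exactly like poor ones.

The learning model of [1] removes the ambiguity by revealing the path after each round. We keep that game and its notion of regret, and withhold the path. The defender can then calibrate its sensors only if some bypasses are impossible or costly.

### 1.1 Related Work

**Intrusion Detection Games:** Bhargav, Sundaram and Ghasemi [1] introduce the game and give $\tilde O(\sqrt T)$ regret bounds with revealed paths. Their sequel [2] adds sensor placement. Inspection games with known, imperfect detectors are studied in [3]. We know of no earlier analysis of this game with hidden paths.

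**Online Learning in Games:** With payoff samples and observed opponent actions, regret relative to the game value is $\tilde O(\sqrt T)$ [4]. Maiti et al. [5] obtain polylogarithmic regret for $2\times2$ games, and Zhang [6] obtains $O(\log^2T)$ for every fixed game. With hidden actions, Ito et al. [7] obtain $O(\log T)$ under a strict pure equilibrium and show that $\Omega(\sqrt T)$ is unavoidable in general. Our logarithmic bounds use the structure of the sensor game. They cover mixed and non-unique equilibria, and need neither opponent actions nor payoff samples.

**Partial Monitoring:** Finite partial monitoring games have four minimax rates: $0$, $\sqrt T$, $T^{2/3}$ and $T$ [8]. Lattimore [9] constructs games with infinitely many outcomes that realize any exponent in $[1/2,1]$, up to subpolynomial factors. Here an infinite hierarchy of sharp rates arises from finitely many paths and one fixed unknown number. Our even and odd indices parallel local and global observability in [8].

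**Imperfect Detection:** Confounding between abundance and detectability is familiar in ecology [10, 11]. Our test statistic uses the classical inverse of random deletion, as in photodetection [12] and population recovery [13].

### 1.2 Contributions

First, we define the index $M$ and prove that $T^{1-1/M}$ is the exact worst-case rate for games of index $M$ (Theorems 4 and 5). For on/off sensors, this also characterizes the layouts in which sublinear regret is possible for all costs. Second, we show that a rough prior calibration gives logarithmic regret in every game, away from finitely many critical values (Theorem 9). Without prior calibration, we determine how the coefficient of $\log T$ grows near a critical value (Theorem 10). Finally, we show that both positive conclusions fail for heterogeneous sensors (Theorem 11).

## 2 Problem Formulation

A *layout* consists of a graph, a set $J$ of $n$ intruder paths, and finitely many sensors. Each sensor has finitely many orientations, and each orientation covers a set of nodes. A *schedule* assigns an orientation to every sensor, and $I$ is the set of the $m$ schedules.

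The *trace* $F_{ij}$ is the set of (sensor, node) pairs such that the node lies on path $j$ and the sensor covers it under schedule $i$. Write
$$V_{ij}=|F_{ij}|,\qquad V_{\max}=\max_{i,j}V_{ij},\qquad \mathcal F_i=\{F_{ij}:j\in J\}.$$
A path is *visible* if some schedule gives it a nonempty trace. We assume that at least one path is visible. A layout is *on/off* if every sensor has two orientations, one of which covers nothing.

**Assumption 1:** Each element of the trace raises an alarm independently with probability $p=p(\theta)=1-e^{-\theta}$. The unknown $\theta$ lies in a known interval $\Theta=[\theta_{\min},\theta_{\max}]$, where $0<\theta_{\min}<\theta_{\max}<\infty$.

A *game* is a layout with known nonnegative costs. Schedule $i$ costs $c_i$, the sum of its orientation costs, and path $j$ costs $r_j$. As in [1], the defender minimizes the log-probability of missed detection plus net cost:
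$$A(\theta)_{ij}=-\theta V_{ij}+c_i-r_j .$$
Let $v(\theta)$ be the value of this matrix game, and let $x^*(\theta)$ be an optimal defender strategy. The function $v$ is nonincreasing and $V_{\max}$-Lipschitz.

In round $t$, the defender chooses a mixed strategy $x_t$. The intruder chooses $y_t$, knowing $\theta$, $x_t$ and the entire past. Then $i_t\sim x_t$ and $j_t\sim y_t$ are drawn independently. **The defender observes only $i_t$ and the set of alarms $Z_t\subseteq F_{i_tj_t}$.** For a defender policy $\pi$, which may depend on $T$, define
$$\mathcal R_T(\pi,\theta)=\sup_{\text{intruders}}\mathbb E\sum_{t=1}^T\big(x_t^\top A(\theta)y_t-v(\theta)\big),\qquad \mathcal R_T^*=\inf_\pi\sup_{\theta\in\Theta}\mathcal R_T(\pi,\theta).$$
Throughout, $C$ denotes a positive constant that depends only on the game and $\Theta$, and may change between occurrences.

**Definition 1 (Depth and index).** With $\min\emptyset=\infty$, let
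$$k_{ij}=\min\{|D|:\ D\subseteq F_{ij},\ F_{ij}\setminus D\notin\mathcal F_i\}.$$
Thus $k_{ij}$ is the size of the smallest bypass of $F_{ij}$ that no path realizes. The *depth* of the layout is
$$k=\max_{j\text{ visible}}\ \min_{i\in I}k_{ij}.$$
The *index* is $M=2k$ if $k_{ij}\le k$ whenever $F_{ij}\ne\emptyset$, and $M=2k+1$ otherwise. If $k=\infty$, then $M=\infty$.

**Remark 2.** The logarithm in the payoff is introduced in [1] for numerical stability, but it is the source of the difficulty here. If the loss were the miss probability itself, $\mathbf 1\{Z_t=\emptyset\}$ would be an unbiased sample of it, and Exp3 [14] would give $O(\sqrt T)$ regret. With the logarithm, $|Z_t|$ estimates $pV_{ij}$, while the payoff contains $\theta V_{ij}$. Each alarm is therefore worth the unknown amount
$$\rho(\theta)=\theta/p(\theta).$$
Note that $\rho'>0$, since $e^\theta>1+\theta$.

All proofs are in Appendix A.

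## 3 Self-Calibration Algorithm and Minimax Regret

In this section, we calibrate the sensors using the bypasses that the layout forbids. Suppose that $k<\infty$. If $M$ is even, every round serves as a *test round*. If $M$ is odd, the defender sets aside test rounds in which it plays a uniformly random schedule.

Call an outcome $(i,Z)$ *informative* if $Z\ne\emptyset$ or $\emptyset\notin\mathcal F_i$. These are the outcomes that prove the trace was nonempty. A *record* is an informative outcome of a test round. Let $\mathcal P(\theta)$ be the convex hull of the following laws of $(i,Z)$, each conditioned on being informative:

- for even $M$, one law for each fixed pair $(i,j)$ with $F_{ij}\neq\emptyset$;
- for odd $M$, one law for each visible path $j$, with $i$ uniform on $I$.

Distances between laws are measured in the supremum norm.

**Lemma 3.** *There is a constant $C_0$ such that, for all $\theta,\theta'\in\Theta$,*
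$$|\theta-\theta'|\le C_0\,\operatorname{dist}\big(\mathcal P(\theta),\mathcal P(\theta')\big)^{1/k}.$$

Algorithm 1 acts as if the sensors were as good as the records allow. The optimism follows [4], and the confidence radius is that of MOSS [15].

> **Algorithm 1: Optimistic Self-Calibration**
>
> **Initialize:** $\eta=1$ for even $M$ and $\eta=T^{-1/M}$ for odd $M$; $\bar N=\lceil\eta T\rceil$; $U=\theta_{\max}$.
>
> **For** $t=1,\dots,T$:
>
> 1. Privately declare a test round with probability $\eta$.
> 2. If $M$ is odd and this is a test round, draw $i_t$ uniformly. Otherwise draw $i_t\sim x^*(U)$.
> 3. If the round yields the $N$-th record, where $N\in\{1,2,4,\dots\}$ and $N\le\bar N$, let $\hat Q_N$ be the empirical law of the records. Set
> $$d_N(\theta')=\operatorname{dist}(\hat Q_N,\mathcal P(\theta')),\qquad u_N=\sqrt{\log(e\bar N/N)/N},$$
> $$U\leftarrow U_N:=\max\{\theta'\in\Theta:\ d_N(\theta')\le\min\nolimits_\Theta d_N+u_N\}.$$

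**Theorem 4.** *In every game of finite index $M$, Algorithm 1 has regret at most $CT^{1-1/M}$ for all $\theta\in\Theta$.*

The converse uses the on/off layouts $\mathcal L_M$ of index $M$ listed in Section 5.

**Theorem 5.**

1. *Every on/off layout of depth $k\le\infty$ admits costs for which $\mathcal R_T^*\ge T^{1-1/(2k)}/C$.*
2. *For every integer $M\ge2$, the layout $\mathcal L_M$ admits costs for which $\mathcal R_T^*\ge T^{1-1/M}/C$.*

Hence an on/off layout allows sublinear regret for all costs if and only if its depth is finite. Moreover, each of $T^{1/2},T^{2/3},T^{3/4},T^{4/5},\dots$ is the minimax rate of some game, with no logarithmic factors.

**Corollary 6.** *Suppose that there are at most $n$ paths and that some schedule gives every path a nonempty trace. Then*
$$\mathcal R_T^*=O\big(T^{2L/(2L+1)}\big),\qquad L=\lfloor\log_2(n+1)\rfloor .$$
*For every $n\ge3$, some such game attains this rate.*

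**Remark 7.** These are worst-case statements, and particular costs can make a layout easier. For a given on/off layout of odd index, we locate the worst rate over costs only between $T^{1-1/(M-1)}$ and $T^{1-1/M}$. For steerable sensors, finite depth is sufficient for sublinear regret but not necessary. For example, if $V$ is the $2\times2$ identity matrix, then $k=\infty$, yet a uniform schedule raises an alarm with probability $p/2$ against either path.

## 4 Logarithmic Regret Away from Critical Values

In this section, we use the intruder's incentives in place of the geometry of the layout. The key fact is that $c_i-r_j$ is a row term plus a column term, which gives the equilibria a simple form.

**Proposition 8.** *There is a finite set $B\subset[0,\infty)$ of critical values, containing $0$, with the following property. Write $\Delta(\theta)=\operatorname{dist}(\theta,B)$. On each component of $(0,\infty)\setminus B$, called a cell, the defender has an optimal strategy of the form $x(\theta)=x^0+x^1/\theta$. Put $\kappa=c^\top x^1$ and $\sigma(\theta)=v(\theta)\mathbf 1-A(\theta)^\top x(\theta)$. There are $z^0\in\mathbb R$ and $\sigma^0\in\mathbb R^n$ such that, throughout the cell,*
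$$V^\top x^0=z^0\mathbf 1+\sigma^0,\qquad -v'(\theta)=z^0+\kappa/\theta^2, \tag{1}$$
$$\sigma_j(\theta)\ge\Delta(\theta)|\sigma^0_j|,\qquad \theta x_i(\theta)\ge\Delta(\theta)|x^0_i|. \tag{2}$$

Since $v'\le0$, either $v$ is constant on the cell, or $\kappa>0$, or $z^0>0$. When $\kappa>0$, the error from misjudging $\rho$ turns out to favor the defender. When $z^0>0$, all best-response paths have the same weighted exposure $(V^\top x^0)_j=z^0$. The weighted alarm rate then reveals $p$, unless the intruder pays the slack $\sigma_j(\theta)$ to distort it.

To treat both cases together, define
$$\Phi(\lambda)=\frac{\kappa}{\rho(1/\lambda)}-b\,z^0p(1/\lambda).$$
Both $1/\rho(1/\lambda)$ and $-p(1/\lambda)$ have positive derivative in $\lambda$. On a cell where $v$ is not constant, we can therefore fix $b\ge0$ and $\mu>0$ with $\Phi'\ge\mu$ on $[1/\theta_{\max},1/\theta_{\min}]$. We take $b=0$ if $\kappa>0$, and $b$ large otherwise.

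> **Algorithm 2: Alarm-Driven Adaptation**
>
> **Input:** a closed interval $H\subseteq\Theta$ inside one cell.
>
> If $v$ is constant on the cell, always play $x(\min H)$. Otherwise start at any $\lambda_1\in1/H:=\{1/\theta:\theta\in H\}$.
>
> **For** $t=1,2,\dots$:
>
> 1. Play $x_t=x^0+\lambda_tx^1$ and observe the number of alarms $|Z_t|$.
> 2. Set $h_t=\Phi(\lambda_t)+|Z_t|\,(bx^0-x^1)_{i_t}/x_{t,i_t}$.
> 3. Let $\lambda_{t+1}$ be the projection of $\lambda_t-h_t/(2\mu t)$ onto $1/H$.

The step size and telescoping analysis are those of Hazan et al. [16]. Adjusting an equilibrium strategy in response to the opponent's play goes back to Aumann and Maschler [17], and is also used in [5, 6]. The new ingredient is the direction $h_t$, which requires only an alarm count.

**Theorem 9.** *Every game, including those with $M=\infty$, has a constant $\gamma\in(0,1]$ with the following property. If $\delta=\operatorname{dist}(H,B)>0$ and $H$ has length at most $\gamma\delta$, then Algorithm 2 has regret at most $C\delta^{-1}\log(eT)$ for all $\theta\in H$ and all $T$.*

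The interval $H$ does not shrink with $T$. In the layout $\mathcal L_\infty$ of Section 5, the intruder can make all points of $H$ produce the same observations forever, and the regret is still logarithmic.

When no such interval is known, Algorithm 1 can find one.

**Theorem 10.** *Suppose that $M<\infty$, and that $M$ is even or every path is visible. There are policies $\pi_T$ such that*
$$\mathcal R_T(\pi_T,\theta)\le C\,\Delta(\theta)^{1-M}\log(eT)\qquad\text{for all }\theta\in\Theta\setminus B.$$
*Conversely, consider the game of Theorem 5(2) and any policies $\pi_T$ with regret $O(T^{1/4})$ at each $\theta\in\Theta\setminus B$. For all $\theta$ in a left neighborhood of one of its critical values,*
$$\liminf_{T\to\infty}\frac{\mathcal R_T(\pi_T,\theta)}{\log T}\ge\frac{\Delta(\theta)^{1-M}}{C}.$$

We now turn to heterogeneous sensors. Sensor $q$ has its own parameter $\theta_q$, and $\theta V_{ij}$ is replaced by $\sum_q\theta_qV^q_{ij}$, where $V_{ij}^q$ counts the elements of $F_{ij}$ that belong to sensor $q$. Neither Corollary 6 nor Theorem 9 extends to this setting.

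**Theorem 11.** *There is a game with three heterogeneous sensors and three paths, in which one schedule meets every path, and a nonempty open set $\mathcal O\subset(0,\infty)^3$, such that the minimax regret over every nonempty open subset of $\mathcal O$ is $\Omega(T)$.*

## 5 Examples

Take a source, gates $1,\dots,k$ and a terminal, in this order. Include every forward edge except the one from the source to the terminal. The source–terminal paths then correspond to the nonempty sets of gates. This graph gives the first and third rows of Table 1.

For $\mathcal L_3$, take $k=2$ and also delete the edge from gate 1 to the terminal. For $\mathcal L_\infty$, take $k=1$ and restore the direct edge. All sensors are on/off.

| Layout | Sensors | Gate sets of the paths | Depth | Worst rate over costs |
|---|---|---|---|---|
| $\mathcal L_{2k}$, $k\ge1$ | one for all $k$ gates | all nonempty sets | $k$ | $T^{1-1/(2k)}$ |
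| $\mathcal L_3$ | one per gate | $\{1,2\},\{2\}$ | $1$ | $T^{2/3}$ |
| $\mathcal L_{2k+1}$, $k\ge2$ | one per gate | all nonempty sets | $k$ | $T^{1-1/(2k+1)}$ |
| $\mathcal L_\infty$ | one | $\{1\},\emptyset$ | $\infty$ | $T$ |

*Table 1: Exact rates given by Theorems 4 and 5.*

In the second and third rows, switching on sensor 1 alone gives the traces $\{1\}$ and $\emptyset$. That schedule has $k_{ij}=\infty$, so the index is odd.

Overlapping coverage keeps the index small. If every visible path has a node that two sensors can watch simultaneously, then $k=1$, because no path bypasses just one of the two observations of that node. The regret is then $O(T^{2/3})$.

## 6 Conclusions

Hiding the intruder's path replaces the $\sqrt T$ rate by a hierarchy governed by the smallest impossible bypass. For homogeneous sensors, a rough calibration restores logarithmic regret away from finitely many critical values. For heterogeneous sensors, no fixed calibration accuracy suffices in general. We have not optimized the constants, which depend on $m$ and can be exponential in $V_{\max}$. Improving them, and finding the exact exponent of each individual game, remain open.

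## Appendix A: Theoretical Proofs

Write $p_{\min}=p(\theta_{\min})$. Let $\mathbb E_t$ denote expectation given the past, $x_t$ and $y_t$.

### A.1 Lemma 3

*Proof.* Let $\theta<\theta'$, and put $p=p(\theta)$, $p'=p(\theta')$ and $s=p/p'$. Define
$$W(i,Z)=\sum_{G\subseteq Z,\ G\notin\mathcal F_i}(1/p')^{|G|}(1-1/p')^{|Z\setminus G|}.$$
Then $|W|\le(2/p_{\min})^{V_{\max}}$, and $W=0$ on outcomes that are not informative.

Fix $(i,j)$ and $G\subseteq F_{ij}$, and take the expectation of the $G$-term under $\theta$. Each element of $G$ contributes the factor $p/p'=s$. Each other element of $F_{ij}$ contributes $1-p+p(1-1/p')=1-s$. Hence
$$\mathbb E_\theta[W\mid i,j]=\sum_{G\subseteq F_{ij},\ G\notin\mathcal F_i}s^{|G|}(1-s)^{|F_{ij}\setminus G|}.$$
This is nonnegative, and it is at least $s^{V_{\max}}(1-s)^k$ if $k_{ij}\le k$. Under $\theta'$, the same formula holds with $s=1$ and gives zero, because $F_{ij}\in\mathcal F_i$.

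Before conditioning, each law defining $\mathcal P(\theta)$ gives probability at least $1/m$ to a pair with $k_{ij}\le k$. Conditioning on an informative outcome divides the mean of $W$ by a probability. Also, $s\ge p_{\min}$ and $1-s\ge p'-p\ge e^{-\theta_{\max}}(\theta'-\theta)$.

Thus the mean of $W$ is at least $(\theta'-\theta)^k/C$ throughout $\mathcal P(\theta)$, and is zero throughout $\mathcal P(\theta')$. Since $W$ is bounded and there are finitely many outcomes, the lemma follows. ∎

### A.2 Theorem 4

*Proof.* **Estimation.** Reveal each round in two stages. First reveal $j_t$, whether the round yields a record, and, for even $M$, the schedule $i_t$. Then reveal the rest. Given everything up to the first stage, a record has a law in $\mathcal P(\theta)$. For the analysis, pad the records to length $\bar N$ with independent draws from a fixed member of $\mathcal P(\theta)$.

Let $\xi_N$ be the distance between $\hat Q_N$ and the average of the first $N$ conditional laws. By convexity, $d_N(\theta)\le\xi_N$. The Azuma–Hoeffding inequality and a union bound over outcomes give
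$$\mathbb P(\xi_N>u)\le Ce^{-2Nu^2}. \tag{3}$$
The function $d_N$ is continuous, so $U_N$ exists, and $d_N(U_N)\le\xi_N+u_N$. By Lemma 3 and the definition of $U_N$,
$$|U_N-\theta|\le C_0(2\xi_N+u_N)^{1/k},\qquad\text{and}\qquad U_N\ge\theta\ \text{ if }\xi_N\le u_N. \tag{4}$$
By (3), $\mathbb E\xi_N^2\le C/N\le Cu_N^2$ and $\mathbb P(\xi_N>u_N)\le C(N/\bar N)^2$. Jensen's inequality and Cauchy–Schwarz now give
$$\mathbb E|U_N-\theta|\le Cu_N^{1/k},\qquad \mathbb E(\theta-U_N)_+\le C\,\mathbb E\big[\xi_N^{1/k}\mathbf 1\{\xi_N>u_N\}\big]\le Cu_N^{1/k}\frac{N}{\bar N}. \tag{5}$$

**One epoch.** Let $\nu_t=x^*(U)^\top Vy_t$. Since $x^*(U)$ is optimal for $A(U)$,
$$x^*(U)^\top A(\theta)y_t-v(\theta)\le v(U)-v(\theta)+(U-\theta)\nu_t\le(U-\theta)_+\nu_t+V_{\max}(\theta-U)_+. \tag{6}$$
For either parity of $M$, round $t$ yields a record with conditional probability at least $\eta\,p_{\min}\nu_t/(mV_{\max})$.

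Call the rounds that use $U_N$ *epoch $N$*. This epoch contains at most $N$ records, unless $N$ is the largest power of two not exceeding $\bar N$. In that case it contains at most $T\le2N/\eta$ rounds. In both cases, given the history at its start, the expected sum of $\nu_t$ over the epoch is at most $CN/\eta$.

By (5) and $T/\bar N\le1/\eta$, the expected sum of the right side of (6) over epoch $N$ is at most
$$C\eta^{-1}Nu_N^{1/k}=C\eta^{-1}N^{1-1/(2k)}\log^{1/(2k)}(e\bar N/N). \tag{7}$$
The rounds up to the first record use $U=\theta_{\max}\ge\theta$ and contribute at most $C/\eta$.

**Summation.** Summing (7) over powers of two gives at most
$$C\eta^{-1}\bar N^{1-1/(2k)}\le CT(\eta T)^{-1/(2k)}.$$
For even $M$, this is $CT^{1-1/M}$. For odd $M$, uniform testing adds at most $C\eta T$, and $\eta=T^{-1/(2k+1)}$ makes both terms $O(T^{1-1/M})$. ∎

### A.3 Theorem 5

*Proof.* Let $\mathcal F$ be the family of traces when all sensors are on. Every other trace is a restriction of one of these, so any bypass possible with all sensors on remains possible under any schedule. Thus the all-on schedule minimizes $k_{ij}$ for each $j$.

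Choose a visible path $j^*$ attaining the depth $k$, and let $F^*$ be its all-on trace. Choose a sensor $q$ that sees it. In the odd layouts $\mathcal L_M$, take the path through all gates and $q=1$. Let $V_j^q$ be the number of nodes of path $j$ covered by $q$ when it is on, and put $K=V^q_{j^*}\ge1$.

**Costs.** Fix $\theta_0$ in the interior of $\Theta$. Being off is free. Switching on $q$ costs $\theta_0K$, and switching on any other sensor costs $\theta_{\max}V_{\max}+1$. Set $r_j=\theta_0(K-V^q_j)_+$.

Keeping all sensors off shows that $v\le0$. For $\theta\ge\theta_0$, switching on only $q$, with probability $\theta_0/\theta$, shows that
$$v(\theta)\le\theta_0K(\theta_0/\theta-1). \tag{8}$$

Let $a_t$ be the probability under $x_t$ that $q$ is on, and $a'_t$ the probability that some other sensor is on. Suppose that the intruder uses only paths with $V_j^q\le K$, and that $V_j^q$ has mean $\bar V$ under $y_t$. Then
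$$x_t^\top A(\theta)y_t\ge a_t(\theta_0K-\theta\bar V)-\theta_0(K-\bar V)+a'_t. \tag{9}$$
Let $T_1$ count the rounds with $q$ on, and $T_2$ the rounds with another sensor on.

**Two environments.** Put $\theta^-=\theta_0-\epsilon$, $\theta^+=\theta_0+\Lambda\epsilon$ and $s=p(\theta^-)/p(\theta^+)$. Since $\rho'(\theta_0)>0$, we can fix $\Lambda\ge1$ large and then $\epsilon_0\le1$ small so that, for $0<\epsilon\le\epsilon_0$,
$$\theta^\pm\in\Theta,\qquad \theta_0/\theta^+\ge\tfrac34,\qquad \theta^+s=\rho(\theta^+)p(\theta^-)\ge\theta_0+\epsilon.$$

Under $\theta^-$, the intruder always takes $j^*$. By (9), the expected regret satisfies
$$R^-\ge\epsilon\,\mathbb E^-T_1+\mathbb E^-T_2. \tag{10}$$

Under $\theta^+$, the intruder draws a fresh $D\subseteq F^*$ in each round, including each element independently with probability $1-s$. If $F^*\setminus D\in\mathcal F$, it takes a path with that all-on trace. Otherwise the imitation *fails*, and it takes $j^*$. In the odd layouts $\mathcal L_M$, we use a different rule on failure: it takes the path with gate set $(F^*\setminus D)\cup\{2\}$.

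The chosen trace always lies between $F^*\setminus D$ and $F^*$. Hence $\bar V\ge sK$, and $\Gamma:=\theta^+\bar V-\theta_0K\ge\epsilon$. Subtracting (8) from (9) gives
$$x_t^\top A(\theta^+)y_t-v(\theta^+)\ge\Gamma(\theta_0/\theta^+-a_t)\ge\Gamma(\tfrac34-a_t). \tag{11}$$

**Information.** Retaining elements with probability $s$ and then with probability $p(\theta^+)$ retains them with probability $p(\theta^-)$. Failure requires $|D|\ge k$. It therefore has probability at most $C\epsilon^k$, and is impossible if $k=\infty$.

So, for each schedule $i$, the two alarm laws are within $C\epsilon^k$ in total variation. Both are supported on the subsets of $F_{ij^*}$. Both give each such subset probability at least $1/C$, since $\mathbb P(D=\emptyset)\ge p_{\min}^{V_{\max}}$. Bounding relative entropy by $\chi^2$ gives at most $C\epsilon^{2k}$ per round.

The two laws coincide when all sensors are off. In the odd layouts they also coincide when only sensor 1 is on, because the failure rule leaves gate 1 unchanged.

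Put $M'=2k+1$ for the odd layouts with their special rule, and $M'=2k$ otherwise. The chain rule and (10) bound the relative entropy between the laws of the defender's history:
$$\mathrm{KL}(\mathbb P^-\|\mathbb P^+)\le C_1\epsilon^{M'-1}R^-. \tag{12}$$
If $k=\infty$, the left side is zero.

**Conclusion.** Take $\epsilon=\min\{\epsilon_0,(2C_1T)^{-1/M'}\}$, or $\epsilon=\epsilon_0$ if $k=\infty$. Suppose that $R^-\le\epsilon T/4$. Then $\mathbb E^-T_1\le T/4$ by (10), and the relative entropy is at most $1/8$. Pinsker's inequality gives $\mathbb E^+T_1\le T/2$. By (11), the regret under $\theta^+$ is at least $\epsilon T/4$. Thus $\mathcal R_T^*\ge\epsilon T/4$, which proves both parts. ∎

### A.4 Corollary 6

*Proof.* If $\emptyset\notin\mathcal F_i$, then $k_{ij}<\infty$ for every $j$. Let $D$ attain $k_{ij}$. The sets $F_{ij}\setminus D'$ with $D'\subsetneq D$ are $2^{k_{ij}}-1$ distinct members of $\mathcal F_i$. Hence $k\le L$ and $M\le2L+1$, and Theorem 4 applies.

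For $n\ge3$, we have $L\ge2$. The layout $\mathcal L_{2L+1}$ has $2^L-1\le n$ paths, all met by the all-on schedule, and Theorem 5(2) applies. ∎

### A.5 Proposition 8

*Proof.* Substitute $w=\theta x$. Since $V\ge0$ and $r\ge0$, the value $v(\theta)$ is the optimum of the linear program
$$\min\ c^\top w/\theta-z\quad\text{subject to}\quad \sigma=V^\top w+r-z\mathbf 1,\quad \mathbf 1^\top w=\theta,\quad (w,z,\sigma)\ge0.$$
At an optimum, $\sigma$ is the slack vector in the statement.

The constraint matrix has full row rank and does not depend on $\theta$. For a fixed basis, the basic solution is affine in $\theta$ and the reduced costs are affine in $1/\theta$. Each basis is therefore primal and dual feasible on an interval of values of $\theta$. These finitely many intervals cover $(0,\infty)$. Let $B$ consist of $0$ and their finite endpoints.

On a cell, one basis is optimal throughout. Write its solution as
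$$w=\theta x^0+x^1,\qquad z=\theta z^0+z^1,\qquad \sigma=\theta\sigma^0+\sigma^1.$$
Comparing coefficients of $\theta$ gives the first identity in (1). Differentiating $v(\theta)=c^\top x^0+\kappa/\theta-\theta z^0-z^1$ gives the second.

Finally, an affine function that is nonnegative on $(\theta-\Delta,\theta+\Delta)$ has value at $\theta$ at least $\Delta$ times its absolute slope. Applying this to $\sigma_j$ and $w_i$ gives (2). ∎

### A.6 Theorem 9

*Proof.* If $v$ is constant on the cell, no round has positive regret, because $A(\theta)\le A(\min H)$ entrywise. Otherwise, choose $\gamma\le1$ so that $b\gamma\le\theta_{\min}$ for each of the finitely many cells. Put $\lambda=1/\theta$, $p=p(\theta)$ and $\rho=\rho(\theta)$.

We have $\mathbf 1^\top x^1=0$ and $x_t-x(\theta)=(\lambda_t-\lambda)x^1$. The regret of round $t$ is therefore
$$g_t=(\lambda_t-\lambda)\big(\kappa-\theta\,x^{1\top}Vy_t\big)-\sigma(\theta)^\top y_t.$$
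By (2), $x_{t,i}=0$ implies $x^0_i=x^1_i=0$, so the importance weighting in $h_t$ is unbiased. Using (1),
$$\begin{aligned}\mathbb E_th_t&=\Phi(\lambda_t)+p\,(bx^0-x^1)^\top Vy_t\\&=\Phi(\lambda_t)-\Phi(\lambda)+\frac{\kappa-\theta\,x^{1\top}Vy_t}{\rho}+bp\,\sigma^{0\top}y_t.\end{aligned}$$
Substituting this into $g_t$ and using $\Phi'\ge\mu$ gives
$$g_t\le\rho\Big[(\lambda_t-\lambda)\mathbb E_th_t-\mu(\lambda_t-\lambda)^2\Big]+\sum_jy_{t,j}\Big[b\theta|\lambda_t-\lambda|\,|\sigma_j^0|-\sigma_j(\theta)\Big].$$
Here $b\theta|\lambda_t-\lambda|=b\lambda_t|\theta-1/\lambda_t|\le b\gamma\delta/\theta_{\min}\le\delta$. By (2), the last sum is nonpositive.

Put $\zeta_t=(\lambda_t-\lambda)^2$. Projection does not increase the distance to $\lambda$, so
$$(\lambda_t-\lambda)h_t-\mu\zeta_t\le\mu\big[(t-1)\zeta_t-t\zeta_{t+1}\big]+\frac{h_t^2}{4\mu t}.$$
The bracket telescopes to a nonpositive number. Hence
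$$\mathbb E\sum_{t\le T}g_t\le\frac{\rho}{4\mu}\sum_{t\le T}\frac{\mathbb Eh_t^2}{t}.$$

It remains to bound the second moment. Summing over the support of $x_t$, (2) gives
$$\sum_i\frac{(x_i^0)^2}{x_{t,i}}\le\frac{\theta_{\max}\|x^0\|_1}{\delta}.$$
Since $x^1_i=(x_{t,i}-x_i^0)/\lambda_t$ and $\delta\le\theta_{\max}$, we also have $\sum_i(x^1_i)^2/x_{t,i}\le C/\delta$. As $\Phi(\lambda_t)$ and $|Z_t|$ are bounded, $\mathbb E_th_t^2\le C/\delta$, and the theorem follows. ∎

### A.7 Theorem 10

*Proof.* **Upper bound.** Run Algorithm 1 with $\eta=1$ for either parity. Put $\ell=\log(eT)$ and
$$\epsilon_N=C_0\big(3\sqrt{\ell/N}\big)^{1/k},\qquad H_N=\Theta\cap[U_N-\epsilon_N,U_N+\epsilon_N].$$
At the first update with $2\epsilon_N\le\gamma\operatorname{dist}(H_N,B)$, switch permanently to Algorithm 2 on $H_N$.

Write $\Delta=\Delta(\theta)$. By (3) and (4), $\theta$ belongs to every $H_N$, except on an event of probability at most $C/T$. That event contributes at most $C$ to the regret.

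If $\theta\in H_N$, then $\operatorname{dist}(H_N,B)\ge\Delta-2\epsilon_N$, so the switching condition holds once $4\epsilon_N\le\gamma\Delta$. Outside the exceptional event, only epochs with $N\le N^*:=C\Delta^{-2k}\ell$ are played.

For even $M$, the right side of (6) is nonnegative, so we may sum (7) over these epochs. The result is at most
$$C(N^*)^{1-1/(2k)}\ell^{1/(2k)}\le C\Delta^{1-2k}\ell.$$
For odd $M$, every path is visible, so every round yields a record with probability at least $p_{\min}/m$. These epochs then have expected total length at most $CN^*\le C\Delta^{-2k}\ell$. In both cases the bound is $C\Delta^{1-M}\ell$.

At the switch, put $\delta=\operatorname{dist}(H_N,B)$. If $\theta\in H_N$, then $\Delta\le\delta+2\epsilon_N\le2\delta$. Conditionally on the history at that time, Theorem 9 bounds the remaining regret by $C\Delta^{-1}\ell$. This is at most $C\Delta^{1-M}\ell$, because $\Delta\le\theta_{\max}$.

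**Lower bound.** We use a change of measure in the style of Lai and Robbins [18], with the notation of A.3. By (8) and (9), $v=0$ just to the left of $\theta_0$ and $v<0$ to the right. Since $v$ is analytic on cells, $\theta_0\in B$. Fix $\epsilon$ small enough that $\Delta(\theta^-)=\epsilon$ and $\theta^+\notin B$.

Let $\tau=\lceil\sqrt T\rceil$ and $\mathcal E=\{T_1<\tau\}$. By (10) and Markov's inequality, $\mathbb P^-(\mathcal E)\to1$.

Under $\theta^+$, modify the intruder so that it switches to an equilibrium strategy after $q$ has been on $\tau$ times. This does not change the probability of $\mathcal E$, and all later rounds have nonnegative regret. By (11),
$$\Gamma\big(\tfrac34T\,\mathbb P^+(\mathcal E)-\tau\big)\le\mathcal R_T(\pi_T,\theta^+)=O(T^{1/4}).$$
Thus $\mathbb P^+(\mathcal E)=O(T^{-1/2})$. For the original two environments, data processing gives
$$\mathrm{KL}(\mathbb P^-\|\mathbb P^+)\ge\mathbb P^-(\mathcal E)\log\frac1{\mathbb P^+(\mathcal E)}-\log2\ge\big(\tfrac12-o(1)\big)\log T.$$
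Combining this with (12), where $M'=M$, proves the claim at $\theta^-$. ∎

### A.8 Theorem 11

*Proof.* Take three parallel paths, each with one interior node, and let sensor $q$ watch the node of path $q$. Sensor 1 covers its node in both orientations, at no cost. Sensors 2 and 3 are on/off, and each costs $1/3$ when on and nothing when off. Let $r=(0,1,1)$.

If sensors 2 and 3 are on with probabilities $a_2$ and $a_3$, the payoff against $y$ is
$$\sum_{q=2,3}a_q\big(\tfrac13-\theta_qy_q\big)-\theta_1y_1-y_2-y_3.$$
Put $\bar a_q(\theta)=(\theta_1-1)/\theta_q$. For $\theta$ near $(1,1,2)$ with $\theta_1>1$, these are probabilities. They make the payoff independent of $y$, so that payoff is at least $v(\theta)$. The regret of a round is therefore at least
$$\sum_{q=2,3}\big(a_q-\bar a_q(\theta)\big)\big(\tfrac13-\theta_qy_q\big). \tag{13}$$

**Indistinguishable environments.** Fix a base point $\theta$ near $(1,1,2)$. Put $y_q=1/(3\theta_q)$ for $q=2,3$, and $y_1=1-y_2-y_3>0$. Let $f_q=p(\theta_q)y_q$ be the alarm rates. With $(d_2,d_3)=(-1,3)$, define a curve $(\theta(\epsilon),y(\epsilon))$ through the base point by
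$$p(\theta_q(\epsilon))\,y_q(\epsilon)=f_q\quad(q=1,2,3),\qquad \sum_qy_q(\epsilon)=1,$$
$$\theta_q(\epsilon)\,y_q(\epsilon)=\tfrac13+\epsilon d_q\quad(q=2,3).$$
The last equations read $f_q\,\rho(\theta_q(\epsilon))=\frac13+\epsilon d_q$. Since $\rho'>0$, they determine $\theta_2(\epsilon)$ and $\theta_3(\epsilon)$. The others then determine $y(\epsilon)$ and $\theta_1(\epsilon)$. For small $|\epsilon|$, the curve is smooth in $\epsilon$ and in the base point.

Let the intruder play $y(\epsilon)$ in every round. At most one alarm occurs, and sensor $q$, when on, fires with probability $f_q$. So the defender's history has the same law for every $\epsilon$.

Add the expectations of (13) at $\epsilon$ and $-\epsilon$. The terms containing $a_q$ cancel, leaving
$$\epsilon\sum_{q=2,3}d_q\big[\bar a_q(\theta(\epsilon))-\bar a_q(\theta(-\epsilon))\big]=2\epsilon^2Q(\theta)+o(\epsilon^2), \tag{14}$$
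where $Q(\theta)=\sum_{q=2,3}d_q\frac{d}{d\epsilon}\bar a_q(\theta(\epsilon))\big|_{\epsilon=0}$.

**The sign of $Q$.** Let dots denote derivatives at $\epsilon=0$. At $\theta=(1,1,2)$,
$$Q=\dot\theta_1(d_2+d_3/2)=\dot\theta_1/2.$$
Differentiating the defining equations gives $\dot y_q=-d_q/(e^{\theta_q}-1-\theta_q)$ for $q=2,3$. It also shows that $\dot\theta_1$ has the sign of
$$-\dot y_1=\dot y_2+\dot y_3=\frac1{e-2}-\frac3{e^2-3}>0.$$
By continuity, $Q>0$ on a small open neighborhood of $(1,1,2)$. Let $\mathcal O$ be its intersection with $\{\theta_1>1\}$.

Given a nonempty open subset of $\mathcal O$, choose a base point in it. Then fix $\epsilon>0$ so small that $\theta(\pm\epsilon)$ lie in the subset and (14) is positive. For every policy, the expected regrets in these two environments sum to at least $T$ times this positive constant. ∎
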